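# Optimal Welfare Regret Exponents in Normalized Voting Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the voting bandits model of Kozik, Yachbes and Ngo, an aggregator pulls one shared arm per round and sees the agents' votes but never their rewards. Sampling a random vote can lose a constant fraction of the optimal welfare, and they ask whether a more complex aggregator can avoid this. We determine the best possible exponents.

Fix $N\ge2$ agents and $K\ge3$ arms, and let each agent's mean rewards have minimum 0 and maximum 1. Each agent may use any strategy whose regret has $q$-th moment at most $R^q$ against every aggregator, with $R$ and $q\ge1$ known. When $R$ is a large enough constant times $\sqrt T$, the minimax social welfare regret is $\Theta(T^{3/4})$ for every $q$. For Nash social welfare, the minimax fraction lost is $\Theta(T^{-q/(2q+2)})$ if $q<2$ and $\Theta(T^{-1/3})$ if $q>2$. At $q=2$ our bounds differ by a logarithmic factor.

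## 1 Introduction

A housing cooperative polls its residents on which repair to fund. A streaming service asks a household what to play next. In each case a ballot shows which option a person prefers, while a good joint decision also depends on how strongly they prefer it. Strength of preference can be measured by offering gambles, but the whole group has to live with the outcome of each gamble. *How much welfare must a group give up to find out what is best for it?*

The Voting Bandits model of [Kozik et al., n.d.] makes this question precise. There, $N$ agents learn about $K$ arms from private rewards over $T$ rounds, and an aggregator turns their votes into one pulled arm. That paper shows that no-regret voters under a random-sampling aggregator need not maximize social welfare (SW) or Nash social welfare (NSW). It suggests that votes are an informational bottleneck and asks whether more complex aggregators help.

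**This work.** We measure the bottleneck over all aggregators, including stateful ones. We fix $N\ge2$ and $K\ge3$ and normalize each agent's means to have minimum 0 and maximum 1. Each voter guarantees regret $R$ with respect to every aggregator, either in expectation or in $q$-th moment. The aggregator knows this guarantee. We take $30q\sqrt{KT\ln K}\le R\le T$ and write $\varepsilon=R/T$.

Our positive results use no payments and no messages to the agents.

1. If regret is bounded in expectation, an aggregator can lose only an $O(\varepsilon^{1/2})$ fraction of the optimal SW. The same holds for NSW.
2. If the $q$-th moment is bounded, the NSW loss falls to $O(\varepsilon^{q/(q+1)})$ for $q<2$, to $O(\varepsilon^{2/3}\log(2/\varepsilon))$ for $q=2$, and to $O(\varepsilon^{2/3})$ for $q>2$.

Our negative results show that none of these exponents can be improved, even with deterministic rewards.

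1. For every $q$, every aggregator loses at least an $\varepsilon^{1/2}/48$ fraction of the optimal SW in the worst case.
2. Every aggregator loses at least a $\max\{\varepsilon^{q/(q+1)},\varepsilon^{2/3}\}/32$ fraction of the optimal NSW in the worst case.

Thus for every $q>1$, the fair objective is polynomially cheaper to reach through votes than the utilitarian one.

### 1.1 Related Literature

[Hossain et al., 2021] obtain $\widetilde O(\sqrt T)$ regret for a per-round NSW objective when the learner sees every reward. Our lower bounds rule out such a rate when it sees only the votes of arbitrary no-regret agents. [Filos-Ratsikas and Miltersen, 2014] study the same normalization in one-shot truthful voting.

The closest technique is that of [Zhang et al., 2025]. Their principal learns the utilities of arbitrary no-regret agents using payments and signals, and then steers play to within $O(T^{-1/4})$ of its optimum. They identify accumulated negative regret as the main obstacle, and our price query is a one-dimensional version of their gradient descent on payments. [Yorulmaz and Başar, 2026] obtain an $\widetilde O(T^{-1/4})$ optimality gap in extensive-form games. The lower bounds in these two works concern the number of rounds needed to learn. [Scheid et al., 2024] obtain $\widetilde O(T^{3/4})$ welfare regret in a two-player bandit game with transfers. All three works use money. Our aggregator must build a substitute from arms whose values it does not know, and using it costs welfare.

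[Lin and Chen, 2024] prove a tight $\sqrt{R/T}$ loss for a principal who knows the agent's utility, caused by the agent's occasional mistakes. An informed aggregator in voting bandits loses nothing, so our losses have a different source. Our moment-dependent lower bound uses a similar trade between the size and the probability of a mistake. Like the lower bounds for partial monitoring [Cesa-Bianchi et al., 2006], ours make the only informative action a costly one.

## 2 Preliminaries

### 2.1 Voting Bandits

Throughout, $N\ge2$, $K\ge3$ and $\sqrt T\le R\le T$. Let $\Delta$ be the set of lotteries over arms, and let $e_j$ be the lottery that always pulls arm $j$. Rewards lie in $[0,1]$, and agent $i$ has mean reward vector $\mu_i\in[0,1]^K$.

In round $t$, the aggregator chooses a rule $\mathcal A_t:[K]^N\to\Delta$ from the past votes, the past arms and its own randomness. The agents simultaneously cast votes $a^t\in[K]^N$, and an arm is drawn from $p_t=\mathcal A_t(a^t)$. Each agent observes only its own reward.

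**Definition 2.1 (Normalized Instance).** *An instance is normalized if $\min_j\mu_{ij}=0$ and $\max_j\mu_{ij}=1$ for every agent $i$.*

We normalize because a voter may rescale and shift its rewards before learning from them, which hides both their unit and their zero.

### 2.2 No-Regret Voters

Define
$$G_{ij}(t)=\sum_{s\le t}\mu_i\cdot\big(\mathcal A_s(j,a^s_{-i})-\mathcal A_s(a^s)\big),\qquad X_i(t)=\max_jG_{ij}(t).$$
Then $\mathbb E X_i(T)$ is the regret with respect to the aggregator of [Kozik et al., n.d.], with the rules and the other votes held fixed. A round whose rule ignores agent $i$ leaves every $G_{ij}$ unchanged.

**Definition 2.2 (Voters).** *A strategy is an $R$-voter if $\mathbb EX_i(T)\le R$ for all reward distributions, aggregators and strategies of the other agents. For $q\ge1$, it is an $(R,q)$-voter if it guarantees $\mathbb E[(X_i(T)^+)^q]\le R^q$ in the same sense.*

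Every $(R,q)$-voter is an $R$-voter. Lemma 5.1 shows that $(R,q)$-voters exist once $R\ge30q\sqrt{KT\ln K}$.

**Lemma 2.3 (Stopping).** *An $R$-voter satisfies $\mathbb EX_i(t)\le R$ for each $t\le T$. An $(R,q)$-voter satisfies $\mathbb P(\max_{t\le T}X_i(t)>x)\le(R/x)^q$ for each $x>0$.*

*Proof.* Modify the aggregator to ignore all votes after round $t$. Its final regret is $X_i(t)$, which proves the first claim. For the second, ignore all votes once $X_i$ exceeds $x$, and apply Markov's inequality. This is a valid aggregator because, for fixed $\mu_i$, the value $X_i$ is a function of past rules and votes. □

### 2.3 Relative Welfare Regret

Let $S(p)=\sum_i\mu_i\cdot p$ and $\Phi(p)=\prod_i\mu_i\cdot p$, with maxima $S^*$ and $\Phi^*$ over $\Delta$. With $\bar p=\frac1T\sum_tp_t$, the two welfare measures are $\mathrm{SW}=T\,\mathbb ES(\bar p)$ and $\mathrm{NSW}=T^N\mathbb E\Phi(\bar p)$.

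**Definition 2.4 (Relative Regret).**
$$\rho^{\rm SW}=\mathbb E\left[1-\frac{S(\bar p)}{S^*}\right],\qquad \rho^{\rm NSW}=\mathbb E\left[1-\frac{\Phi(\bar p)}{\Phi^*}\right].$$

The price of anarchy is $1/(1-\rho^{\rm SW})$, and the social welfare regret is $TS^*\rho^{\rm SW}$. On a normalized instance $N/K\le S^*\le N$, where the lower bound comes from the uniform lottery.

Write $F=\ln\Phi$ and $F^*=\ln\Phi^*$, and fix a maximizer $p^*$ of $\Phi$. We use two standard consequences of its optimality.

**Lemma 2.5 (Curvature).** *On a normalized instance, $\mu_i\cdot p^*\ge1/N$ for all $i$. If $F(p)\ge F^*-\gamma$ with $\gamma\le1/64$, then $r_i(p):=\frac{\mu_i\cdot p}{\mu_i\cdot p^*}-1$ satisfies $|r_i(p)|\le2\sqrt\gamma$.*

*Proof.* The uniform lottery shows that $\Phi^*>0$. First-order optimality gives $\sum_i\frac{\mu_i\cdot p}{\mu_i\cdot p^*}\le N$ for every $p\in\Delta$. Taking $p$ to be agent $i$'s best arm proves the first claim.

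The same inequality says $\sum_ir_i\le0$. Hence
$$\gamma\ge-\sum_i\ln(1+r_i)\ge\sum_i\big(r_i-\ln(1+r_i)\big)\ge\frac14\sum_i\min\{r_i^2,1\}.$$
Since $\gamma<1/4$, the second claim follows. □

## 3 Probe-First: Learning Rewards from Votes

An agent whose regret is very negative on every ballot can vote arbitrarily for a long time. The aggregator should therefore learn without letting the agent get far ahead of the fixed ballots. Our two routines each listen to a single agent, whose index we omit.

**Routine: Probe$(n)$.** Let $H=\{x\in\mathbb R^K:\sum_jx_j=0\}$, let $c$ be the uniform lottery, and set $\theta_1=0$. For $s=1,\dots,n$:

- Let $z_s=\theta_s/\|\theta_s\|_2$, with $z_s=0$ if $\theta_s=0$. Set $d_s(j)=(I-z_sz_s^\top)(e_j-c)$.
- If the agent votes $j$, play $c+d_s(j)/K$ and set $\theta_{s+1}=\theta_s+d_s(j)$.

These are lotteries because $d_s(j)\in H$ and $\|d_s(j)\|_2\le1$. Let $z\in H$ be a top unit eigenvector of $M=\frac1n\sum_sz_sz_s^\top$ on $H$. Output the increasing affine rescaling $\nu$ of $z$ that has minimum 0 and maximum 1.

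**Routine: Test$(\sigma,n)$,** for $\sigma\in\{+1,-1\}$. Fix arms $j^+,j^-$ with $\nu_{j^+}=1$ and $\nu_{j^-}=0$, and let $o=(e_{j^+}+e_{j^-})/2$. For $n$ rounds:

- On vote 1 or 2, play $o$.
- On any other vote, play $o+\sigma(e_{j^+}-e_{j^-})/2$.

The *verdict* is $\sigma$ if more than half of the votes lie outside $\{1,2\}$, and $-\sigma$ otherwise.

**Strategy: Probe-First.** Let $n=\lceil K\sqrt{RT}\rceil$. For each agent in turn, run Probe$(n)$ and then Test$(+1,n)$. Set $\hat\mu_i=\nu$ if the verdict is $+1$, and $\hat\mu_i=\mathbf 1-\nu$ otherwise. In all remaining rounds, play a lottery $\hat p$ that maximizes the chosen welfare under $\hat\mu$.

**Goal.** We first show that Probe finds $\mu$ up to reflection, using the orthogonality argument from approachability [Blackwell, 1956]. We then show that a wrong verdict forces large regret. Finally, we turn the estimation error into welfare bounds.

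**Lemma 3.1 (Accuracy of Probe).** *Let $\mu$ be normalized, let $n\le T$, and suppose that Probe$(n)$ starts with all $G_j=0$. Let $X$ be the regret at its end, and set $D=X+2R$. Then $D\ge R$, and at its end $\min_jG_j\ge-KD$. Moreover, one of $\nu$ and $\mathbf 1-\nu$ is within $\xi:=4K^2D/n$ of $\mu$ in the maximum norm.*

*Proof.* Each increment of $\theta_s$ is orthogonal to $\theta_s$, so $\|\theta_{n+1}\|_2^2\le n$. Let $w$ be the projection of $\mu$ onto $H$. Since $\mu\cdot d_s(j)$ is the $j$-th coordinate of $(I-z_sz_s^\top)w$, the final regret vector is
$$G=v+g\mathbf 1,\qquad v=\frac nK(I-M)w,\qquad g=-\frac{w\cdot\theta_{n+1}}K.$$
Here $|g|\le\sqrt n\le R$.

The vector $v$ lies in $H$, so its largest entry $Y=X-g$ is nonnegative. Hence $D\ge R$ and $Y\le D$. Every entry of $v$ is at least $-(K-1)Y$, which gives $\min_jG_j\ge-KD$. Also, $-v$ is the projection onto $H$ of the nonnegative vector $Y\mathbf 1-v$, whose entries sum to $KY$. Thus $\|v\|_2\le KD$, that is,
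$$\|(I-M)w\|_2\le K^2D/n.$$

The matrix $M$ is positive semidefinite with trace at most 1, so all eigenvalues after the first are at most $1/2$. Writing $w=\lambda z+\zeta$ with $\zeta\perp z$, we obtain $\|\zeta\|_2\le2K^2D/n=\xi/2$.

The vector $y=\mu-\zeta$ equals $\lambda z$ plus a constant vector. Its minimum is within $\xi/2$ of 0, and its maximum is within $\xi/2$ of 1. If $\lambda\ge0$, then $y_j=(1-\nu_j)\min y+\nu_j\max y$. This gives $|y_j-\nu_j|\le\xi/2$ and so $|\mu_j-\nu_j|\le\xi$. If $\lambda<0$, the same argument applies to $\mathbf 1-\nu$. □

Let $\delta=(\mu_{j^+}-\mu_{j^-})/2$. If $\xi\le1/4$, then $1/4\le|\delta|\le1/2$, and the accurate candidate is $\nu$ exactly when $\delta>0$. Call a verdict *wrong* if its product with $\delta$ is negative.

**Lemma 3.2 (Wrong Verdicts Cause Regret).** *Each round of Test$(\sigma,n)$ changes each $G_j$ by at most $|\delta|$. If $\sigma\delta<0$, then $G_1$ and $G_2$ do not decrease. In all cases,*
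$$X(\mathrm{end})\ge\min_jG_j(\mathrm{start})+\frac{n|\delta|}2\,\mathbf 1\{\text{the verdict is wrong}\}.$$

*Proof.* Ballots outside $\{1,2\}$ are worth $\sigma\delta$ more than ballots 1 and 2. For a ballot $j$ in the better group, $G_j$ rises by $|\delta|$ when the agent votes in the worse group, and otherwise stays fixed. For a ballot in the worse group, $G_j$ falls by $|\delta|$ or stays fixed. A wrong verdict requires at least $n/2$ votes in the worse group. □

**Theorem 3.3.** *On every normalized instance with $R$-voters, Probe-First for SW and Probe-First for NSW achieve, respectively,*
$$\rho^{\rm SW}\le(4NK+120K^2)\sqrt\varepsilon,\qquad\rho^{\rm NSW}\le124N^2K\sqrt\varepsilon.$$

*Proof.* We have $2Nn/T\le4NK\sqrt\varepsilon$. If $2Nn>T$, both bounds exceed 1, so assume $2Nn\le T$.

Let $\mathrm{err}_i=\|\hat\mu_i-\mu_i\|_\infty\le1$, and let $X'$ be agent $i$'s regret after its test. Lemmas 3.1 and 3.2 give $X'+KD\ge0$. We claim that
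$$\mathrm{err}_i\le4\xi+\frac{8(X'+KD)}n.$$
If $\xi>1/4$, the first term exceeds 1. If $\xi\le1/4$ and the verdict is wrong, the second term is at least 1 by Lemma 3.2. In the remaining case $\mathrm{err}_i\le\xi$. This proves the claim.

Lemma 2.3 gives $\mathbb ED\le3R$ and $\mathbb EX'\le R$, so
$$\mathbb E\,\mathrm{err}_i\le(48K^2+24K+8)\frac Rn\le60K\sqrt\varepsilon.$$

Coordinatewise, $\bar p\ge(1-2Nn/T)\hat p$. For SW, we have $S(\hat p)\ge S^*-2\sum_i\mathrm{err}_i$ and $S^*\ge N/K$. These give the first bound.

For NSW, apply Lemma 2.5 to $\hat\mu$ and to $\mu$. It gives $\hat\mu_i\cdot\hat p\ge1/N$ and $\mu_i\cdot p^*\ge1/N$. With $\Pi=\prod_i(1-N\,\mathrm{err}_i)^+$, it follows that
$$\Phi(\hat p)\ge\Pi\prod_i\hat\mu_i\cdot\hat p\ge\Pi\prod_i\hat\mu_i\cdot p^*\ge\Pi^2\Phi^*.$$
Hence $\rho^{\rm NSW}\le2N^2n/T+2N\sum_i\mathbb E\,\mathrm{err}_i$, which gives the second bound. □

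## 4 Refining Probe-First for Nash Social Welfare

By Lemma 2.5, two lotteries within $\gamma$ of optimal differ by only $O(\sqrt\gamma)$ for *every* agent. Moving probability $\sqrt\gamma$ between them can therefore be offset by a gamble of size $O(\gamma)$ on the agent's best and worst arms. This makes comparisons between good lotteries cheap. SW has no such property, since two optimal arms can differ by a constant for some agent.

### 4.1 Notation and Definitions

**Routine: Query$(p,y,b,\gamma,n)$,** for $p,y\in\Delta$, $\gamma\le1/64$ and $b\ge\gamma$. Start with price $\pi_1=0$. For $s=1,\dots,n$:

- On vote 1, play $(1-\gamma)p+\gamma o+\frac{\gamma}{2b}(y-p)$ and set $\chi_s=1$.
- On any other vote, play $(1-\gamma)p+\gamma o+\frac{\gamma\pi_s}{2}(e_{j^+}-e_{j^-})$ and set $\chi_s=-1$.
- Let $\pi_{s+1}$ be $\pi_s+\chi_s/\sqrt n$, clipped to $[-1,1]$.

Both choices are lotteries. The output is $\frac bn\sum_s\pi_s$.

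**Parameters.** Let $\gamma_\ell=4^{-\ell-2}$, and let $L$ be the largest integer with $\gamma_L\ge\varepsilon^{2/3}$. We assume $L\ge1$, since otherwise $\varepsilon>1/512$ and Theorem 4.4 is trivial. For $0\le\ell\le L$, set
$$x_\ell=R\left(\gamma_\ell^{3/2}/\varepsilon\right)^{1/(q+1)},$$
so that $x_0\ge\dots\ge x_L\ge R$. Let $C=2^{22}N^2K^2$. Let $n_0$ be the least power of 4 that is at least $Cx_0$, and let $n_\ell=\lceil Cx_\ell\gamma_\ell^{-3/2}\rceil$ for $\ell\ge1$.

**Strategy: Probe-and-Refine.** Run the following phases until round $T$.

*Phase 0.*

- For each agent, run Probe$(n_0)$ and then tests of lengths $1,4,16,\dots,n_0$. The first test has $\sigma=+1$. In each later test, $\sigma$ is the negative of the previous verdict.
- If the last verdict is $+1$, set $\hat\mu_i=\nu$. Otherwise set $\hat\mu_i=\mathbf 1-\nu$ and swap that agent's arms $j^+$ and $j^-$.
- With $\hat F_0(p)=\sum_i\ln(\hat\mu_i\cdot p)$, set $P_1=\{p\in\Delta:\hat F_0(p)\ge\max_\Delta\hat F_0-\gamma_1/2\}$.

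*Phase $\ell$, for $1\le\ell\le L$.*

- Choose a basis $v_1,\dots,v_d\in P_\ell$ of the linear span of $P_\ell$ such that every $p\in P_\ell$ equals $\sum_k\beta_k(p)v_k$ with all $|\beta_k(p)|\le1$.
- For each agent $i$, obtain $Q_j$ from Query$(v_1,e_j,2,\gamma_\ell,n_\ell)$ for each $j\le K$. Obtain $Q'_k$ from Query$(v_1,v_k,8\sqrt{\gamma_\ell},\gamma_\ell,n_\ell)$ for each $k\le d$. Set
$$U_i(p)=-\min_jQ_j+\sum_k\beta_k(p)Q'_k.$$
- If every $U_i$ is positive on $P_\ell$, let $\hat F_\ell=\sum_i\ln U_i$ and $P_{\ell+1}=\{p\in P_\ell:\hat F_\ell(p)\ge\max_{P_\ell}\hat F_\ell-\gamma_\ell/8\}$. Otherwise let $P_{\ell+1}=P_\ell$.

*Phase $L+1$.* Play a fixed point of $P_{L+1}$.

The sets $P_\ell$ are nested, nonempty, compact and convex. The basis is a barycentric spanner [Awerbuch and Kleinberg, 2008]: by Cramer's rule, any basis in $P_\ell$ of maximum absolute determinant works. Since lotteries sum to one, $\sum_k\beta_k(p)=1$.

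**Goal.** We first bound the error of a query in terms of $|G_1-G_2|$. We then show that the growing tests find the right orientation while keeping ballots 1 and 2 usable. This lets us prove that the sets $P_\ell$ close in on the optimum until some voter's regret exceeds the current threshold $x_\ell$.

**Notation.** The instance is normalized throughout. Let $Z=\max_i\max_{t\le T}X_i(t)$. After phase 0, write $\kappa=\mu_{j^+}-\mu_{j^-}$ for a given agent, and $u=\mu/\kappa$ when $\kappa>0$. Call $P_\ell$ *good* if $p^*\in P_\ell$ and $F\ge F^*-\gamma_\ell$ on $P_\ell$.

### 4.2 Analysis

**Lemma 4.1 (Accuracy of Query).** *Suppose $\kappa\ge1/2$ and $|u\cdot(y-p)|\le b$. A completed query lowers $G_1+G_2$ by at most $\gamma\sqrt n/2$. If $|G_1-G_2|\le Y$ at its start and at its end, then its output is within $8bY/(\gamma n)$ of $u\cdot(y-p)$.*

*Proof.* Let $\pi^*=u\cdot(y-p)/b\in[-1,1]$. In step $s$, ballot 1 is worth $h_s=\frac{\gamma\kappa}2(\pi^*-\pi_s)$ more than the other ballots. So $G_1-G_2$ changes by $h_s$, and $G_1+G_2$ changes by $-\chi_sh_s$.

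As in online gradient descent [Zinkevich, 2003],
$$(\pi_{s+1}-\pi^*)^2\le(\pi_s-\pi^*)^2-\frac{2\chi_s(\pi^*-\pi_s)}{\sqrt n}+\frac1n.$$
Summing gives $\sum_s\chi_s(\pi^*-\pi_s)\le\sqrt n$, which proves the first claim because $\kappa\le1$. The second follows from $|\sum_sh_s|\le2Y$ and $\kappa\ge1/2$. □

**Lemma 4.2 (Orientation).** *Suppose that phase 0 is completed and that $Z\le x$, where $R\le x\le x_0$. Then at the end of phase 0, every agent satisfies*
$$\|\hat\mu-\mu\|_\infty\le\frac1{512N^2},\qquad\kappa\ge\frac12,\qquad G_1+G_2\ge-433Kx.$$

*Proof.* In Lemma 3.1 we have $D\le3x$, so $\xi\le12K^2/C\le1/(512N^2)$ and $|\delta|\ge1/4$. After the probe, every $G_j$ is at least $-3Kx$.

Fewer than $4^k/3$ test rounds precede the agent's test of length $4^k$. If that test has a wrong verdict, Lemma 3.2 gives
$$x\ge-3Kx-\frac{4^k|\delta|}3+\frac{4^k|\delta|}2\ge-3Kx+\frac{4^k}{24}.$$
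Thus $4^k\le80Kx<n_0$. The last verdict is therefore correct, which proves the first two claims.

A test that follows a correct verdict has $\sigma\delta<0$, so it does not lower $G_1$ or $G_2$. Every other test has length at most $320Kx$. These lengths are distinct powers of 4, so they sum to at most $427Kx$. Each round lowers $G_1+G_2$ by at most 1, starting from at least $-6Kx$. □

**Lemma 4.3 (Refinement).** *Let $0\le\ell\le L$. If phase $\ell$ is completed and $Z\le x_\ell$, then $P_{\ell+1}$ is good.*

*Proof.* We use induction on $\ell$.

**Step 1. The base case.** Lemma 2.5, applied to $\hat\mu$, gives $\hat\mu_i\cdot p\ge3/(4N)$ on $P_1$. It also gives $\mu_i\cdot p^*\ge1/N$. By Lemma 4.2, both $\mu_i\cdot p$ and $\hat\mu_i\cdot p$ are at least $1/(2N)$ on $P_1\cup\{p^*\}$. On that set,
$$|F-\hat F_0|\le N\cdot\frac{2N}{512N^2}=\frac{\gamma_1}4.$$
A maximizer of $\hat F_0$ lies in $P_1$, so $\max\hat F_0\le F^*+\gamma_1/4\le\hat F_0(p^*)+\gamma_1/2$. Hence $p^*\in P_1$. For $p\in P_1$ we have $F(p)\ge\hat F_0(p^*)-3\gamma_1/4\ge F^*-\gamma_1$.

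**Step 2. The queries are accurate.** Now let $\ell\ge1$ and $\gamma=\gamma_\ell$. Since the thresholds decrease, induction shows that $P_1,\dots,P_\ell$ are good.

Fix an agent. Lemma 4.2 gives $\kappa\ge1/2$, so $u\in[0,2]^K$. In every phase $\ell'\le\ell$ we therefore have $|u\cdot(e_j-v_1)|\le2$. By Lemma 2.5, we also have
$$|u\cdot(v_k-v_1)|=(u\cdot p^*)\,|r(v_k)-r(v_1)|\le8\sqrt{\gamma_{\ell'}}.$$
So Lemma 4.1 applies to every query so far.

Each phase has at most $2K$ queries for this agent, each of length at most $T\le R^2$. All of them together lower $G_1+G_2$ by at most $KR\sum_{\ell'}\gamma_{\ell'}\le Kx_\ell$. By Lemma 4.2 with $x=x_\ell$, at the start and end of each query,
$$|G_1-G_2|=2\max\{G_1,G_2\}-(G_1+G_2)\le2x_\ell+434Kx_\ell\le435Kx_\ell.$$
A query in phase $\ell$ therefore has error at most $3480\,bKx_\ell/(\gamma n_\ell)\le b\eta$, where
$$\eta=\frac{\sqrt\gamma}{640N^2K}.$$

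**Step 3. Welfare differences are accurate.** Since $\min_ju_j=0$, the number $-\min_jQ_j$ is within $2\eta$ of $u\cdot v_1$. Since $\sum_k\beta_k=1$, on $P_\ell$ we can write
$$U(p)=u\cdot p+\omega+E(p),\qquad|\omega|\le2\eta,\qquad|E(p)|\le8K\sqrt\gamma\,\eta,$$
where $\omega$ does not depend on $p$. We have $|\omega+E(p^*)|\le2K\eta\le1/(2N)$ and $u\cdot p^*\ge1/N$, so $U(p^*)\ge1/(2N)$. Using $|r(p)|\le2\sqrt\gamma$,
$$\left|\frac{U(p)}{U(p^*)}-(1+r(p))\right|=\frac{\big|E(p)-E(p^*)-r(p)(\omega+E(p^*))\big|}{U(p^*)}\le40NK\sqrt\gamma\,\eta=\frac\gamma{16N}.$$
Because $1+r(p)\ge3/4$, both $U(p)/U(p^*)$ and $1+r(p)$ exceed $1/2$. So $U$ is positive on $P_\ell$, and the logarithms of these two numbers differ by at most $\gamma/(8N)$. Summing over agents gives
$$\big|(\hat F_\ell(p)-\hat F_\ell(p^*))-(F(p)-F^*)\big|\le\gamma/8\qquad\text{for all }p\in P_\ell.$$
Hence $\max_{P_\ell}\hat F_\ell\le\hat F_\ell(p^*)+\gamma/8$, so $p^*\in P_{\ell+1}$. Every $p\in P_{\ell+1}$ has $\hat F_\ell(p)\ge\hat F_\ell(p^*)-\gamma/8$, so $F(p)\ge F^*-\gamma/4=F^*-\gamma_{\ell+1}$. □

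**Theorem 4.4.** *On every normalized instance with $(R,q)$-voters, Probe-and-Refine achieves*
$$\rho^{\rm NSW}\le c_qN^4K^3\cdot\begin{cases}\varepsilon^{q/(q+1)}&1\le q<2,\\ \varepsilon^{2/3}\ln(2/\varepsilon)&q=2,\\ \varepsilon^{2/3}&q>2,\end{cases}$$
*where $c_q$ depends only on $q$.*

*Proof.* Let $\Lambda(p)=1-(\Phi(p)/\Phi^*)^{1/N}\in[0,1]$. The geometric mean is concave, so
$$1-\frac{\Phi(\bar p)}{\Phi^*}\le N\Lambda(\bar p)\le\frac NT\sum_t\Lambda(p_t).$$

Every lottery played in phase $\ell\le L$, with $\ell\ge1$, is coordinatewise at least $(1-2\gamma_\ell)p'$ for some $p'\in P_\ell$. For vote 1 in a query with target $v_k$, take $p'$ on the segment from $v_1$ to $v_k$. In the other cases take $p'=v_1$. Since the sets are nested, if $P_\ell$ is good then every lottery played from phase $\ell$ onward has
$$\Lambda\le1-(1-2\gamma_\ell)e^{-\gamma_\ell/N}\le3\gamma_\ell.$$
This also holds for $\ell=L+1$.

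Consider a round $t$ in phase $\ell\ge1$. If $Z\le x_{\ell-1}$, then $P_\ell$ is good. Otherwise let $k$ be the first index with $Z>x_k$. If $k\ge1$, then $P_k$ is good. If $k=0$, we use $\Lambda\le1=16\gamma_0$. In every case,
$$\Lambda(p_t)\le3\gamma_\ell+16\sum_{k=0}^L\gamma_k\mathbf 1\{Z>x_k\}.$$

Phase 0 lasts at most $3Nn_0$ rounds, and phase $\ell\le L$ lasts at most $2NKn_\ell$ rounds. Lemma 2.3 gives $\mathbb P(Z>x)\le N(R/x)^q$. Therefore
$$\rho^{\rm NSW}\le3N\gamma_{L+1}+O(N^4K^3)\sum_{\ell=0}^L\left(\frac{x_\ell}{T\sqrt{\gamma_\ell}}+\gamma_\ell\Big(\frac R{x_\ell}\Big)^q\right).$$
By the choice of $x_\ell$, each of the two terms in parentheses equals
$$\varepsilon^{q/(q+1)}\,\gamma_\ell^{(2-q)/(2q+2)}.$$
For $q<2$ these terms decrease geometrically from at most $\varepsilon^{q/(q+1)}$. For $q>2$ they increase geometrically, and the last is at most $\varepsilon^{2/3}$ because $\gamma_L\ge\varepsilon^{2/3}$. For $q=2$ there are $O(\ln(2/\varepsilon))$ terms, each equal to $\varepsilon^{2/3}$. Finally, $\gamma_{L+1}<\varepsilon^{2/3}$. □

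## 5 No Aggregator Improves These Exponents

We now turn to lower bounds. They rest on a voter that overlooks a limited number of bad outcomes.

**Strategy: Forgive$(\alpha,m)$,** for $0\le\alpha\le1/2$ and $m\ge0$. Run Exp3.P [Auer et al., 2002] on the $K$ ballots, with rewards modified as follows.

- The first $\lfloor m\rfloor$ times that the reward is strictly below $\alpha$, raise it to $\alpha$.
- Pass the resulting reward $r$ to Exp3.P as $\psi_\alpha(r)=1-\frac{1-r}{2(1-\alpha)}\in[0,1]$.

**Example.** An agent with constant rewards $(1,0,0)$ who runs Forgive$(0,0)$ passes on the values $(1,\frac12,\frac12)$. An agent with rewards $(1,\alpha,0)$ who runs Forgive$(\alpha,m)$ passes on the same values until arm 3 has been pulled more than $m$ times. If arm 3 is worthless to everyone, telling these agents apart wastes $m$ rounds. Yet forgiving adds only $\alpha m$ to the second agent's regret.

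**Lemma 5.1 (Forgiving Is Cheap).** *Let $R\ge30q\sqrt{KT\ln K}$ and $\varphi\in[0,1]$, and suppose $\varphi^{1/q}\alpha m\le R/2$. The strategy that runs Forgive$(\alpha,m)$ with probability $\varphi$, and Forgive$(0,0)$ otherwise, is an $(R,q)$-voter.*

*Proof sketch.* Raising rewards can only help the fixed ballots, and it inflates the voter's own total by at most $\alpha m$. Undoing $\psi_\alpha$ at most doubles the regret of Exp3.P, which has an exponential tail. The full proof is in Appendix A.

For the next lemma, consider two instances $I_0$ and $I_\alpha$ with constant rewards. In both, arms $3,\dots,K$ give every agent zero. Certain *special* agents have rewards $(1,0,0,\dots,0)$ in $I_0$ and $(1,\alpha,0,\dots,0)$ in $I_\alpha$. The other agents are the same in both. For a chosen $W\in\{S,\Phi\}$, let $f_0(p)$ and $f_\alpha(p)$ denote $1-W(p)/W^*$ in the two instances.

**Lemma 5.2 (Two Instances).** *Suppose that $\alpha>0$, that $\alpha,m,\varphi$ satisfy Lemma 5.1, and that either $\varphi=1$ or there is exactly one special agent. If $f_0+f_\alpha\ge\tau$ on $\Delta$, then every aggregator has relative regret at least*
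$$\min\left\{\frac m{2T},\frac{\varphi\tau}4\right\}$$
*on one of the two instances, for some choice of $(R,q)$-voters.*

*Proof.* In $I_0$, let every agent run Forgive$(0,0)$. In $I_\alpha$, let the special agents use the strategy of Lemma 5.1, and let the others run Forgive$(0,0)$. Call the relative regrets $\rho_0$ and $\rho_\alpha$, and suppose $\rho_0<m/(2T)$.

Arms $3,\dots,K$ are worthless, so $f_0(p)\ge1-p_1-p_2$. Their expected total number of pulls in $I_0$ is therefore below $m/2$. By Markov's inequality, the event $\mathcal E$ that they are pulled at most $m$ times in $I_0$ has probability at least $1/2$.

With probability $\varphi$, all special agents in $I_\alpha$ run Forgive$(\alpha,m)$. Condition on this, and give the two runs the same remaining randomness. As in the example, every copy of Exp3.P receives the same inputs in both runs as long as the worthless arms have been pulled at most $m$ times. By induction on rounds, the rules, votes and arms then agree. In particular, the runs have the same $\bar p$ on $\mathcal E$. Losses are nonnegative, so
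$$\rho_0+\rho_\alpha\ge\varphi\,\mathbb E_{I_0}\big[(f_0(\bar p)+f_\alpha(\bar p))\mathbf 1_{\mathcal E}\big]\ge\frac{\varphi\tau}2.\qquad\square$$

**Theorem 5.3.** *Let $N\ge2$, $K\ge3$, $q\ge1$ and $30q\sqrt{KT\ln K}\le R\le T$. For every aggregator, each of the following holds on some normalized instance with constant rewards and $(R,q)$-voters:*
$$\rho^{\rm SW}\ge\frac{\varepsilon^{1/2}}{48},\qquad\rho^{\rm NSW}\ge\frac{\max\{\varepsilon^{2/3},\varepsilon^{q/(q+1)}\}}{32}.$$

*Proof.* We list only the rewards of arms 1 and 2.

**Social welfare.** Let $N'=\lfloor N/2\rfloor$. Take $N'$ special agents and $N'$ agents with rewards $(\alpha/2,1)$. If $N$ is odd, add one agent with rewards $(1,1)$.

In $I_0$, arm 1 beats every other arm by at least $N'\alpha/2$. In $I_\alpha$, arm 2 does. Since $S^*\le N\le3N'$,
$$f_0(p)+f_\alpha(p)\ge\frac\alpha6(1-p_1)+\frac\alpha6(1-p_2)\ge\frac\alpha6.$$
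Apply Lemma 5.2 with $\varphi=1$, $\alpha=\sqrt\varepsilon/2$ and $m=T\sqrt\varepsilon$. Then $\alpha m=R/2$, and the resulting bound is $\sqrt\varepsilon/48$.

**Nash social welfare.** Take one special agent, one agent with rewards $(0,1)$, and $N-2$ agents with rewards $(1,1)$. In $I_\alpha$,
$$\Phi(p)=(p_1+\alpha p_2)\,p_2\,(p_1+p_2)^{N-2}\le\big(1-(1-\alpha)p_2\big)p_2.$$
The maximum is $\frac1{4(1-\alpha)}$, attained at $p_2=\frac1{2(1-\alpha)}$ and $p_1=1-p_2$. Hence
$$f_\alpha(p)\ge\big(1-2(1-\alpha)p_2\big)^2,\qquad f_0(p)\ge(1-2p_2)^2.$$
Since $\big(1-2(1-\alpha)p_2\big)-(1-\alpha)(1-2p_2)=\alpha$, we get $f_0+f_\alpha\ge\alpha^2/2$. We apply Lemma 5.2 twice, each time with $\varphi^{1/q}\alpha m=R/2$.

- For a small, certain distortion, take $\varphi=1$, $\alpha=\varepsilon^{1/3}/2$ and $m=T\varepsilon^{2/3}$. The bound is $\varepsilon^{2/3}/32$.
- For a large, rare distortion, take $\varphi=\varepsilon^{q/(q+1)}$, $\alpha=1/2$ and $m=T\varphi$. The bound is $\varepsilon^{q/(q+1)}/32$. □

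The exponents persist even if all agents run one publicly known strategy. Let each agent independently run Forgive$(\alpha,m)$ with probability $\varphi/2$, and Forgive$(0,0)$ otherwise. In the constructions above, nobody forgives with probability at least $2^{-N}$, and exactly the special agents forgive with probability at least $\varphi2^{-N}$. The bounds therefore lose only a factor $2^N$.

## 6 Conclusion

### 6.1 Summary of Results

Fix $N\ge2$, $K\ge3$ and $q\ge1$, and let $30q\sqrt{KT\ln K}\le R\le T$, taking $q=1$ for $R$-voters. Theorems 3.3, 4.4 and 5.3 give the following minimax relative regrets on normalized instances, where $\varepsilon=R/T$.

| Voters | SW | NSW |
|---|---|---|
| $R$-voters | $\Theta(\varepsilon^{1/2})$ | $\Theta(\varepsilon^{1/2})$ |
| $(R,q)$-voters, $1\le q<2$ | $\Theta(\varepsilon^{1/2})$ | $\Theta(\varepsilon^{q/(q+1)})$ |
| $(R,2)$-voters | $\Theta(\varepsilon^{1/2})$ | $\Omega(\varepsilon^{2/3})$ and $O(\varepsilon^{2/3}\log(2/\varepsilon))$ |
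| $(R,q)$-voters, $q>2$ | $\Theta(\varepsilon^{1/2})$ | $\Theta(\varepsilon^{2/3})$ |

For $R=\Theta(\sqrt T)$ in this range, the best worst-case price of anarchy is $1+\Theta(T^{-1/4})$.

### 6.2 Future Directions

We have not removed the logarithm at $q=2$, and our bounds do not match in $N$ and $K$. Both strategies question one agent at a time, so sampling agents or questioning them in parallel may help. Our aggregators also need to know $R$, and Probe-and-Refine needs $q$.

Finally, regret with respect to the aggregator ignores the effect of a vote on later rules. Our upper bounds do not cover agents who give up their regret guarantee to manipulate those rules. What can be achieved against such agents is a separate question.

## References

[Auer et al., 2002] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

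[Awerbuch and Kleinberg, 2008] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114.

[Blackwell, 1956] Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8.

[Bubeck and Cesa-Bianchi, 2012] Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122.

[Cesa-Bianchi et al., 2006] Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3):562–580.

[Filos-Ratsikas and Miltersen, 2014] Filos-Ratsikas, A. and Miltersen, P. B. (2014). Truthful approximations to range voting. In *Web and Internet Economics*. arXiv:1307.1766.

[Hossain et al., 2021] Hossain, S., Micha, E., and Shah, N. (2021). Fair algorithms for multi-agent multi-armed bandits. *Advances in Neural Information Processing Systems*, 34:24005–24017.

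[Kozik et al., n.d.] Kozik, A., Yachbes, E., and Ngo, M. Voting-based multi-agent bandits. Manuscript.

[Lin and Chen, 2024] Lin, T. and Chen, Y. (2024). Generalized principal-agent problem with a learning agent. arXiv:2402.09721.

[Scheid et al., 2024] Scheid, A., Capitaine, A., Boursier, E., Moulines, E., Jordan, M. I., and Durmus, A. (2024). Learning to mitigate externalities: the Coase theorem with hindsight rationality. arXiv:2406.19824.

[Yorulmaz and Başar, 2026] Yorulmaz, A. E. and Başar, T. (2026). Learning and steering in incomplete-information games. arXiv:2611.07589.

[Zhang et al., 2025] Zhang, B. H., Lin, T., Chen, Y., and Sandholm, T. (2025). Learning a game by paying the agents. arXiv:2503.01976.

[Zinkevich, 2003] Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–936.

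## A Missing Proofs

### Proof of Lemma 5.1

We use the following result [Bubeck and Cesa-Bianchi, 2012, Section 3.2]. Exp3.P has a tuning, depending only on $K$ and $T$, with this guarantee against every adaptive adversary with gains in $[0,1]$. For every $s>0$, with probability at least $1-e^{-s}$, its realized regret is at most
$$5.15\sqrt{KT\ln K}+s\sqrt{KT/\ln K}.$$
Forgive uses this tuning. Set $B=\sqrt{KT\ln K}$. Since $K\ge3$, the bound is at most $B(5.15+s)$.

Fix any reward distributions, aggregator and strategies of the other agents, and let agent $i$ run Forgive$(\alpha,m)$. In round $t$, given the past, the rule and the other votes, draw for each ballot $j$ the reward $r_t(j)$ that it would produce. These draws are independent of the agent's current vote.

Let $\tilde r_t(j)\ge r_t(j)$ be the reward after any raising. Whether raising is still allowed depends only on the past. So the gains $\psi_\alpha(\tilde r_t(j))$ form a valid adaptive adversary. Let $V$ be the realized regret of Exp3.P against it.

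The rewards that the agent actually receives are raised by at most $\alpha m$ in total. Hence, for every $j$,
$$\sum_t\big(r_t(j)-r_t(a_i^t)\big)\le\sum_t\big(\tilde r_t(j)-\tilde r_t(a_i^t)\big)+\alpha m\le2V^++\alpha m.$$

The difference between $G_{ij}(T)$ and the left side is a sum of martingale differences, each with conditional range at most 2. Let $V'$ be the largest of these differences over $j$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-e^{-s}$,
$$V'\le\sqrt{2T(\ln K+s)}\le B(1+s).$$

A standard exponential variable has $L^q$ norm $\Gamma(q+1)^{1/q}\le q$. The two tail bounds therefore give
$$\big\|2V^++(V')^+\big\|_q\le2B(5.15+q)+B(1+q)\le15qB\le R/2.$$
The same bound holds for Forgive$(0,0)$, and so it holds for the mixed strategy.

For the mixed strategy, let $J$ be the indicator that it selects Forgive$(\alpha,m)$. Then $X_i(T)^+\le2V^++(V')^++\alpha mJ$. By Minkowski's inequality,
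$$\|X_i(T)^+\|_q\le R/2+\varphi^{1/q}\alpha m\le R.\qquad\square$$
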